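\documentclass{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\Sel}{\mathrm{Sel}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\tb}{\mathrm{tb}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SC}{\mathcal{SC}}
\newcommand{\IC}{\mathcal{C}}
\newcommand*\ub[1]{\overline{#1}}
\newcommand*\lb[1]{\underline{#1}}

\begin{document}

\title{A solution of the core coincidence problem for cooperative interval games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In a cooperative interval game, the worth of a coalition is only known to lie between two bounds. Such a game has two natural cores, the selection core and the interval core. The core coincidence problem asks when they give the same payoff vectors.

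We solve this problem for all interval games. The main case is that of a nonempty selection core and an uncertain grand coalition. There, the cores coincide if and only if the lower border game has a large core and its totally balanced cover is at least the upper border game on all proper coalitions.

We also find the exact distance between the two cores for convex and for selection convex interval games. For games given by a list of coalitions, we show that coincidence is decidable in polynomial time if the worth of the grand coalition is known exactly, and is coNP-complete otherwise.
\end{abstract}

\section{Introduction}

Players often have to agree on a division of profit before they know what each coalition can earn. Cooperative interval games describe the situation in which they know a lower and an upper estimate. The model goes back to work of Branzei, Dimitrov and Tijs on bankruptcy \cite{bank}, and its theory was developed in the thesis of Alparslan G\"{o}k \cite{gokphd}.

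Stability can be carried over to this model in two ways. One can collect the cores of all classical games that fit the estimates, which gives the \emph{selection core}. One can also pay the players in intervals and compare intervals by their endpoints, which gives the \emph{interval core}. The question of when both lead to the same payoff vectors was raised in \cite{gokphd,setvalued}.

Bok and Hlad\'{i}k \cite{BH} proved one inclusion and restated the other as solvability of a linear system for each point of the selection core. The closest work to ours is that of Bok \cite{Bok}, who gave partial positive and negative answers. The main theorem there \cite[Theorem 6]{Bok} asserts that the cores differ whenever two associated classical games have nonempty cores. As printed, it needs a further assumption (see Example~\ref{ex:sharp}). We replace it by a necessary and sufficient condition, and we obtain its corollaries in a stronger form.

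Our condition uses large cores, a notion due to Sharkey \cite{sharkey}. Largeness is well studied for classical games, and several characterizations of it can be found in \cite{azrieli,estevez,gellekom}.

\paragraph{Our results.}
After the preliminaries, the paper proceeds as follows.
\begin{itemize}[topsep=2pt]
\item Section~\ref{sec:coincidence} characterizes coincidence for arbitrary interval games (Theorem~\ref{thm:main}). One consequence is that, with at least two players and a nonempty selection core, an uncertain grand coalition and one uncertain singleton already separate the cores.
\item Section~\ref{sec:convexity} treats convex and selection convex interval games. We give a formula for the $\ell_1$ Hausdorff distance between their two cores (Theorem~\ref{thm:gap}).
\item Section~\ref{sec:complexity} deals with testing our condition for games given by a list of coalitions. We give an algorithm and prove coNP-completeness (Theorems~\ref{thm:alg} and~\ref{thm:conp}). We also show that a description of coincidence by alternative linear systems needs doubly exponentially many of them (Theorem~\ref{thm:cases}).
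\end{itemize}

\section{Preliminaries}

\subsection{Classical cooperative games}

\begin{definition} \emph{(Game, core, upper core)}
A game on $N=\{1,\ldots,n\}$ is a function $v:2^N\to\R$ with $v(\emptyset)=0$. Writing $x(S)$ for $\sum_{i\in S}x_i$, its upper core and its core are
\begin{align*}
U(v) &\coloneqq \{x\in\R^N \mid x(S)\ge v(S),\ \forall S\subseteq N\},\\
C(v) &\coloneqq \{x\in U(v) \mid x(N)=v(N)\}.
\end{align*}
A coalition $S$ is tight at $x$ if $x(S)=v(S)$.
\end{definition}

The upper core is a nonempty polyhedron whose recession cone is the nonnegative orthant $\R^N_+$. The core is a polytope, possibly empty. We use basic facts on polyhedra and linear programming freely; see \cite{schrijver}.

\begin{definition} \emph{(Large core, \cite{sharkey})}
A game $v$ has a large core if for each $x\in U(v)$ there is $c\in C(v)$ with $c\le x$. Equivalently, $U(v)=C(v)+\R^N_+$.
\end{definition}

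A large core is nonempty.

\begin{note}\label{note:tight}
Let $x\in U(v)$ with $x(N)>v(N)$, and let every player belong to a coalition tight at $x$. Then no other point of $U(v)$ lies below $x$, so the core is not large.
\end{note}

\begin{definition} \emph{(Totally balanced cover)}
The totally balanced cover of $v$ is the game
$$v^{\tb}(S)\coloneqq\min_{x\in U(v)}x(S)
=\max\Big\{\sum_{T}\lambda_Tv(T) \;\Big|\; \lambda\ge0,\ \sum_T\lambda_T\mathbf 1_T=\mathbf 1_S\Big\},$$
where $\mathbf 1_T$ is the incidence vector of $T$. If $v^{\tb}=v$, then $v$ is totally balanced.
\end{definition}

The two expressions agree by duality. We always have $v^{\tb}\ge v$, with equality on singletons.

\begin{definition} \emph{(Convex game)}
We call $v$ convex if $v(S)+v(T)\le v(S\cup T)+v(S\cap T)$ for all $S,T\subseteq N$.
\end{definition}

\begin{theorem}\label{thm:classical} \emph{(Shapley \cite{shapley}, Sharkey \cite{sharkey})}
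If $v$ is convex, then each coalition is tight at some point of $C(v)$, and $v$ has a large core.
\end{theorem}

\subsection{Cooperative interval games}

All intervals $I=[\lb I,\ub I]$ are closed and bounded, and $I$ is \emph{degenerate} if $\lb I=\ub I$. Intervals are added by adding their endpoints. We write $I\succeq J$ if $\lb I\ge\lb J$ and $\ub I\ge\ub J$.

\begin{definition} \emph{(Interval game)}
An interval game $(N,w)$ assigns an interval $w(S)=[\lb w(S),\ub w(S)]$ to each $S\subseteq N$, with $w(\emptyset)=[0,0]$. Its border games are $\lb w$ and $\ub w$, and its length game is $|w|\coloneqq\ub w-\lb w$. The games $v$ with $\lb w\le v\le\ub w$ are its selections, and they form the set $\Sel(w)$.
\end{definition}

\begin{definition} \emph{(Selection core, interval core)}
The selection core is $\SC(w)\coloneqq\bigcup_{v\in\Sel(w)}C(v)$. The interval core $\IC(w)$ consists of the interval vectors $(I_1,\ldots,I_n)$ with
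$$\sum_{i\in N}I_i=w(N)\quad\text{and}\quad\sum_{i\in S}I_i\succeq w(S)\ \text{ for all nonempty }S\subseteq N.$$
The union of the boxes $I_1\times\cdots\times I_n$ over these vectors is denoted by $\gen(\IC(w))$.
\end{definition}

\paragraph{Classes.} We keep the terminology of \cite{Bok}. An interval game is \emph{strongly balanced} if all its selections have nonempty cores, and \emph{selection convex} (class $\mathrm{SeCIG}^N$) if all of them are convex. It is a \emph{convex interval game} (class $\mathrm{CIG}^N$) if $\lb w$, $\ub w$ and $|w|$ are convex.

\subsection{Notation}

Vectors are compared coordinatewise. A coalition is \emph{proper} if it differs from $N$, and \emph{uncertain} if its interval is not degenerate. We drop braces in expressions such as $w(\{i,j\})$. As in \cite[Theorem 6]{Bok}, the letter $u$ stands for the selection
$$u(S)\coloneqq\begin{cases}\ub w(N)&\text{if }S=N,\\ \lb w(S)&\text{otherwise.}\end{cases}$$

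\section{Core coincidence}
\label{sec:coincidence}

An interval game is \emph{core-coincident} if $\gen(\IC(w))=\SC(w)$.

\begin{problem} (Core coincidence problem, \cite{gokphd,setvalued,Bok})
Determine which interval games are core-coincident.
\end{problem}

\subsection{The characterization}

We need three lemmas. The first is a geometric form of Theorems 7 and 8 of Bok and Hlad\'{i}k \cite{BH}.

\begin{lemma}\label{lem:geometry}
Every interval game $(N,w)$ satisfies
\begin{align*}
\SC(w)&=\{x\in U(\lb w)\mid x(N)\le\ub w(N)\},\\
\gen(\IC(w))&=\big(C(\lb w)+\R^N_+\big)\cap\big(C(\ub w)-\R^N_+\big).
\end{align*}
Hence $\gen(\IC(w))\subseteq\SC(w)$.
\end{lemma}
\begin{proof}
A core element of any selection lies in $U(\lb w)$ and has sum at most $\ub w(N)$. Conversely, such a vector $x$ is in the core of the selection equal to $x(N)$ on $N$ and to $\lb w$ elsewhere.

For $l\le r$, comparing endpoints shows that $([l_i,r_i])_{i\in N}\in\IC(w)$ exactly when $l\in C(\lb w)$ and $r\in C(\ub w)$. This gives the second equality, and the inclusion follows from the two equalities. \qed
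\end{proof}

\begin{lemma}\label{lem:upper}
The set $\SC(w)$ is empty if and only if $C(u)$ is empty. Furthermore, $\SC(w)\subseteq C(\ub w)-\R^N_+$ if and only if $C(u)=C(\ub w)$.
\end{lemma}
\begin{proof}
We can raise one coordinate of any $x\in\SC(w)$ until the sum is $\ub w(N)$. Therefore
$$C(\ub w)\subseteq C(u)\subseteq\SC(w)\subseteq C(u)-\R^N_+.$$
This proves the first claim and the ``if'' part of the second. For the ``only if'' part, take $x\in C(u)$ and $r\in C(\ub w)$ with $x\le r$. The two vectors have the same sum, so $x=r$. \qed
\end{proof}

It remains to understand the inclusion $\SC(w)\subseteq C(\lb w)+\R^N_+$. It concerns only a slice of $U(\lb w)$, which may be very thin. The key step, $(3)\rightarrow(1)$ below, is that any such slice decides the inclusion for the whole upper core. The equivalence of (1) and (2) is known, see \cite{gellekom}. Est\'{e}vez-Fern\'{a}ndez \cite{estevez} also characterizes largeness, in terms of bases, by raising the worth of the grand coalition.

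\begin{lemma}\label{lem:large}
The following are equivalent for a game $v$.
\begin{enumerate}
\item The game $v$ has a large core.
\item All vertices of $U(v)$ lie in $C(v)$.
\item For some $\delta>0$, the set $U_\delta\coloneqq\{x\in U(v)\mid x(N)\le v(N)+\delta\}$ is nonempty and is contained in $C(v)+\R^N_+$.
\end{enumerate}
\end{lemma}
\begin{proof}
$(1)\rightarrow(2):$ Write a vertex as $c+d$ with $c\in C(v)$ and $d\ge0$. It is the midpoint of the points $c$ and $c+2d$ of $U(v)$, so $d=0$.

$(2)\rightarrow(1):$ The set $U(v)$ is the convex hull of its vertices plus $\R^N_+$.

$(1)\rightarrow(3):$ Any $\delta>0$ works, since $\emptyset\ne C(v)\subseteq U_\delta\subseteq U(v)$.

$(3)\rightarrow(1):$ The set $Q\coloneqq C(v)+\R^N_+$ is a nonempty polyhedron. Suppose that $y\in U(v)\setminus Q$. By separation, there is $a\in\R^N$ with
$$a\cdot y<\inf_{x\in Q}a\cdot x.$$
The infimum is finite, so $a\ge0$, and so the infimum is attained at some $c\in C(v)$. For $0<t\le1$, the vector $x^t\coloneqq(1-t)c+ty$ lies in $U(v)$. It does not lie in $Q$, because $a\cdot x^t<a\cdot c$. But $x^t(N)=v(N)+t(y(N)-v(N))$, so $x^t\in U_\delta$ for small $t$. This contradicts (3). \qed
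\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
An interval game $(N,w)$ is core-coincident if and only if one of the following holds.
\begin{enumerate}
\item $C(u)=\emptyset$.
\item $|w|(N)=0$ and $C(\lb w)=C(\ub w)$.
\item $|w|(N)>0$, the game $\lb w$ has a large core, and
\begin{equation}\label{eq:cover}
\ub w(S)\le\lb w^{\tb}(S)\quad\text{for every }S\subsetneq N.
\end{equation}
\end{enumerate}
In the third case, \eqref{eq:cover} may be replaced by the condition $C(u)=C(\ub w)$.
\end{theorem}
\begin{proof}
If $C(u)=\emptyset$, both sets in question are empty by Lemmas~\ref{lem:geometry} and~\ref{lem:upper}; this is \cite[Proposition 1]{Bok}. Let $C(u)\ne\emptyset$. By the same lemmas, $\SC(w)\neq\emptyset$, and $w$ is core-coincident exactly when
\begin{equation}\label{eq:two}
\SC(w)\subseteq C(\lb w)+\R^N_+\quad\text{and}\quad C(u)=C(\ub w).
\end{equation}

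If $|w|(N)=0$, then $u=\lb w$ and $\SC(w)=C(\lb w)$. So \eqref{eq:two} says precisely that $C(\lb w)=C(\ub w)$.

Now let $\delta\coloneqq|w|(N)>0$. Then $\SC(w)$ is the set $U_\delta$ of the game $\lb w$. By Lemma~\ref{lem:large}, the inclusion in \eqref{eq:two} holds if and only if $\lb w$ has a large core. Assuming that it does, we show that $C(u)=C(\ub w)$ is equivalent to \eqref{eq:cover}.

Suppose that \eqref{eq:cover} holds and $x\in C(u)$. Since $x\in U(\lb w)$, we get $x(S)\ge\lb w^{\tb}(S)\ge\ub w(S)$ for all proper $S$. Thus $C(u)\subseteq C(\ub w)$, and the opposite inclusion always holds.

Suppose that $C(u)=C(\ub w)$ and let $S$ be proper. Choose $x\in U(\lb w)$ with $x(S)=\lb w^{\tb}(S)$, and use largeness to choose $c\in C(\lb w)$ with $c\le x$. Adding $\delta$ to a coordinate of $c$ outside $S$ gives a vector $y\in C(u)=C(\ub w)$. Therefore
$$\ub w(S)\le y(S)=c(S)\le x(S)=\lb w^{\tb}(S),$$
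as required. \qed
\end{proof}

Notice that the third case does not depend on the length of $w(N)$, as long as this length is positive.

\subsection{Positive results}

\begin{corollary}\label{cor:only}
Let $N$ be the only uncertain coalition of $(N,w)$, and let $\SC(w)\ne\emptyset$. Then $w$ is core-coincident if and only if $\lb w$ has a large core.
\end{corollary}
\begin{proof}
Only the third case of Theorem~\ref{thm:main} can occur, and \eqref{eq:cover} follows from $\lb w\le\lb w^{\tb}$. \qed
\end{proof}

\begin{example}
Take three players with $w(i)=[0,0]$, $w(i,j)=[1,1]$ and $w(N)=[a,b]$, where $3/2\le a<b$. For $a\ge2$ the game $\lb w$ is convex, so $w$ is core-coincident. For $a<2$, Note~\ref{note:tight} applies to $(0,1,1)$. Then $w$ is not core-coincident, however small $b-a$ is.
\end{example}

\begin{example}\label{ex:sharp}
Let $n\ge2$. Put $w(i)=[0,0]$ for all $i$, $w(N)=[0,1]$, and $w(S)=[-1,0]$ for the remaining nonempty coalitions. Then $U(\lb w)=\R^N_+$, $C(\lb w)=\{0\}$ and $\lb w^{\tb}=0$. So $w$ is core-coincident, although every coalition with at least two members is uncertain.
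\end{example}

\subsection{Negative results}

The hypotheses of \cite[Theorem 6]{Bok} are $C(u)\ne\emptyset$ and $C(\ub w)\ne\emptyset$. Example~\ref{ex:sharp} satisfies both, so they do not exclude coincidence by themselves. It matters which coalitions are uncertain. In the next theorem, the hypothesis on $C(\ub w)$ is not needed.

\begin{theorem}\label{thm:negative}
Let $n\ge2$ and $C(u)\ne\emptyset$. Each of the following implies that $(N,w)$ is not core-coincident.
\begin{enumerate}
\item The grand coalition and some singleton are uncertain.
\item The grand coalition and some proper coalition are uncertain, and $\lb w$ is totally balanced.
\item Fewer than $n$ nonempty proper coalitions have degenerate intervals.
\end{enumerate}
\end{theorem}
\begin{proof}
In the first two cases, the uncertain proper coalition $S$ satisfies $\lb w^{\tb}(S)=\lb w(S)<\ub w(S)$. This violates \eqref{eq:cover}.

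In the third case, let $\mathcal D$ be the family of nonempty proper coalitions with degenerate intervals. Require $h(N)=0$, and $h(S)=0$ for all members of $\mathcal D$ except one (if there is any). These are at most $n-1$ equations, so they have a solution $h\ne0$. After a change of sign, $h(S)\ge0$ for all $S\in\mathcal D$.

Start at a point of the polytope $C(u)$, move in the direction $h$, and let $y$ be the last point in $C(u)$. Some coalition $S$ has $h(S)<0$ and $y(S)=u(S)$. It is nonempty, proper and not in $\mathcal D$. Hence $y(S)=\lb w(S)<\ub w(S)$, so $C(u)\ne C(\ub w)$ and \eqref{eq:two} fails. \qed
\end{proof}

By Example~\ref{ex:sharp}, the number $n$ in the third case is best possible. For $n\ge2$, this case contains Corollaries 1 and 2 of \cite{Bok}, which concern games from special classes with all nonempty coalitions uncertain.

\section{Convexity}
\label{sec:convexity}

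If the lower border game is convex, coincidence can be read off from the length game.

\begin{corollary}\label{cor:convex}
Let $\lb w$ be convex. Then $(N,w)$ is core-coincident if and only if no proper coalition is uncertain.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:classical}, $\lb w$ has a large core and $\lb w^{\tb}=\lb w$. In particular $C(u)\neq\emptyset$, and Theorem~\ref{thm:main} settles the case $|w|(N)>0$. Let $|w|(N)=0$. Every coalition is tight somewhere in $C(\lb w)$, so $C(\lb w)=C(\ub w)$ holds exactly when $\lb w=\ub w$. \qed
\end{proof}

We next measure how far apart the cores are. As one set contains the other, their $\ell_1$ Hausdorff distance is
$$\gap(w)\coloneqq\max_{x\in\SC(w)}\ \min_{y\in\gen(\IC(w))}\|x-y\|_1.$$
We use a standard fact from Edmonds' theory of submodular functions \cite{edmonds} and include its short proof.

\begin{lemma}\label{lem:edmonds}
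Let $v$ be convex and let $P(v)\coloneqq C(v)-\R^N_+$. Then
$$P(v)=\{y\in\R^N\mid y(N\setminus S)\le v(N)-v(S),\ \forall S\subseteq N\}.$$
If $l\in P(v)$ and $l\le x$, then there is $y\in P(v)$ with $l\le y\le x$ and
$$\|x-y\|_1\le\max_{S\subseteq N}\big(v(S)-x(S)+x(N)-v(N)\big).$$
\end{lemma}
\begin{proof}
The function $b(T)\coloneqq v(N)-v(N\setminus T)$ is submodular. Let $P'$ be the set of vectors $y$ with $y(T)\le b(T)$ for all $T$. Clearly $P(v)\subseteq P'$. For $y\in P'$, submodularity shows that the sets with $y(T)=b(T)$ are closed under union.

Raise the coordinates of $y\in P'$ one by one as far as $P'$ allows. Every player then lies in a set with $y(T)=b(T)$. So the new vector has sum $b(N)=v(N)$ and belongs to $C(v)$. Thus $P'=P(v)$.

Now raise the coordinates of $l$ in the same way, but never above $x$. Call the result $y$, and let $T$ be the largest set with $y(T)=b(T)$. It contains every $i$ with $y_i<x_i$. Hence $\|x-y\|_1=x(T)-b(T)$, which is the term of the maximum for $S=N\setminus T$. \qed
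\end{proof}

\begin{theorem}\label{thm:gap}
Let $(N,w)\in\mathrm{CIG}^N\cup\mathrm{SeCIG}^N$. Put $\delta\coloneqq|w|(N)$ and $m\coloneqq\max_{S\subsetneq N}|w|(S)$. Then both cores are nonempty and
$$\gap(w)=\max\{m,\,2m-\delta\}.$$
For $(N,w)\in\mathrm{CIG}^N$, this value is $m$.
\end{theorem}
\begin{proof}
The selection core is nonempty because $\lb w$ is convex. In $\mathrm{CIG}^N$ we have $|w|(S)\le|w|(S)+|w|(N\setminus S)\le\delta$, so $m\le\delta$. We prove the upper bound in two cases; each also produces a point of $\gen(\IC(w))$. Let $x\in\SC(w)$.

\emph{Case $m\le\delta$.} Here we use only convexity of the two border games. By largeness, there is $l\in C(\lb w)$ with $l\le x$. For every $S$,
$$l(N\setminus S)\le\lb w(N)-\lb w(S)\le\ub w(N)-\ub w(S),$$
so $l\in P(\ub w)$. Lemma~\ref{lem:edmonds} for $\ub w$ gives $y\in P(\ub w)$ with $l\le y\le x$. By Lemma~\ref{lem:geometry}, $y\in\gen(\IC(w))$. In the bound on $\|x-y\|_1$, the term for $S=N$ is zero, and the term for a proper $S$ is at most $|w|(S)$. So $\|x-y\|_1\le m$.

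\emph{Case $m>\delta$.} Now $w$ is selection convex. Define $w'$ by $w'(N)\coloneqq w(N)$ and
$$w'(S)\coloneqq\Big[\ub w(S)-\frac{\delta}{m}|w|(S),\ \ub w(S)\Big]\quad\text{for }S\subsetneq N.$$
All selections of $w'$ are selections of $w$, hence convex. Also $\gen(\IC(w'))\subseteq\gen(\IC(w))$ by Lemma~\ref{lem:geometry}.

Let $v$ be the selection of $w'$ equal to $x(N)$ on $N$ and to $\lb{w'}$ elsewhere. Then $v(S)-x(S)\le m-\delta$ for all $S$. Lemma~\ref{lem:edmonds}, with any sufficiently small vector $l$, gives $y\in P(v)$ with $y\le x$ and $\|x-y\|_1\le m-\delta$. Choose $x'\in C(v)$ with $x'\ge y$. Since $x'(N)=x(N)$, we have $\|x'-y\|_1=\|x-y\|_1$, and so $\|x-x'\|_1\le2(m-\delta)$.

The first case applies to $w'$ and $x'\in\SC(w')$. It gives a point of $\gen(\IC(w'))$ within distance $\delta$ of $x'$, and hence within distance $2m-\delta$ of $x$.

\emph{Lower bound.} Let $S$ be proper with $|w|(S)=m$. Take a point of $C(\lb w)$ at which $S$ is tight, and add $\delta$ to a coordinate outside $S$. We get $x\in\SC(w)$ with $x(S)=\lb w(S)$ and $x(N)=\ub w(N)$. Every $y\in\gen(\IC(w))$ satisfies
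$$y(N\setminus S)\le\ub w(N)-\ub w(S)=x(N\setminus S)-m\quad\text{and}\quad y(N)\ge x(N)-\delta.$$
Subtracting gives $y(S)\ge x(S)+m-\delta$. Counting the coordinates outside and inside $S$ separately, we obtain $\|x-y\|_1\ge m+\max\{0,m-\delta\}$. \qed
\end{proof}

\section{Complexity}
\label{sec:complexity}

\paragraph{Preliminaries and definitions.} We now ask how hard it is to test Theorem~\ref{thm:main}, and whether largeness could be replaced by a simpler condition. We use the following input format. A related one for superadditive games appears in \cite{conitzer}.

\begin{definition} \emph{(List representation)}
A list representation consists of a family $\mathcal L$ of nonempty coalitions, containing $N$ and all singletons, and an interval $w(S)$ with rational endpoints for each $S\in\mathcal L$. For $S\notin\mathcal L$, we put $w(S)\coloneqq\sum_{i\in S}w(i)$. The bit length of the list is denoted by $L$.
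\end{definition}

The full table of a game is a special case. In $U(\lb w)$, $C(u)$ and $C(\ub w)$, the inequalities of unlisted coalitions follow from those of singletons, so they can be omitted.

\subsection{An algorithm}

Derks and Kuipers \cite{derks} proved that a core has at most $n!$ vertices. We use a volume count of this kind for a perturbed upper core, together with the lexicographic technique of Dantzig, Orden and Wolfe \cite{dantzig}.

\begin{theorem}\label{thm:alg}
For games in list representation, core coincidence is decidable in time $n!\cdot L^{O(1)}$. For full tables this is $L^{O(\log\log L)}$. If $|w|(N)=0$, time $L^{O(1)}$ suffices.
\end{theorem}
\begin{proof}
One linear program decides whether $C(u)$ is empty. Minimizing $x(S)$ over $C(u)$ for each $S\in\mathcal L$ decides whether $C(u)=C(\ub w)$. By Theorem~\ref{thm:main}, this settles the case $|w|(N)=0$. In the other case, by Lemma~\ref{lem:large}, it is enough to list the vertices of $U(\lb w)$.

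Write $\mathcal L=\{S_1,\ldots,S_q\}$, and let $U^\varepsilon$ be given by $x(S_k)\ge\lb w(S_k)-\varepsilon^k$ for $1\le k\le q$. A \emph{basis} $\mathcal B$ is a set of $n$ listed coalitions with linearly independent incidence vectors. Let $x^{\mathcal B}(\varepsilon)$ satisfy their inequalities with equality. The slack of $S_k\notin\mathcal B$ at this point is a polynomial in $\varepsilon$. It is nonzero, as $\varepsilon^k$ has coefficient $1$. Call $\mathcal B$ \emph{feasible} if the lowest nonzero coefficient of each such polynomial is positive. This can be tested in polynomial time. For all small $\varepsilon>0$, the feasible bases correspond bijectively to the vertices of $U^\varepsilon$, and exactly $n$ inequalities are tight at each vertex.

There are at most $n!$ feasible bases. Indeed, the cone spanned by $\{\mathbf 1_S\mid S\in\mathcal B\}$ consists of the objectives minimized at $x^{\mathcal B}(\varepsilon)$, so these cones have disjoint interiors. The same is then true of the simplices with vertices $0$ and $\mathbf 1_S$, $S\in\mathcal B$. Each of them lies in the unit cube and has volume at least $1/n!$.

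To find one feasible basis, go through $i=1,\ldots,n$ and give $x_i$ the least value satisfying the inequalities of the listed coalitions with largest member $i$. Here polynomials are compared by their values for small $\varepsilon>0$. The coalitions that determine these values form a triangular feasible basis. The graph of a pointed polyhedron is connected, and adjacent vertices of $U^\varepsilon$ have bases differing in one coalition. A graph search that tries all such exchanges therefore lists the feasible bases in time $n!\cdot L^{O(1)}$.

For a feasible $\mathcal B$, the limit $x^{\mathcal B}(0)$ is a vertex of $U(\lb w)$. Conversely, let $y$ be a vertex of $U(\lb w)$, and let $a$ be an objective minimized only at $y$. Then $a\ge0$, so $a$ attains its minimum over $U^\varepsilon$ at a vertex. Thus $a$ lies in the cone of a feasible basis $\mathcal B$. By duality, $x^{\mathcal B}(0)$ minimizes $a$ over $U(\lb w)$, so it equals $y$. Hence all vertices are found.

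Finally, a full table has $L\ge2^n-1$, so $n!\le L^{O(\log\log L)}$. \qed
\end{proof}

\subsection{Lower bounds}

Both lower bounds come from one construction. Its data are
\begin{itemize}[topsep=2pt]
\item a nonempty finite set $B$ with a partition $\mathcal P$,
\item a family $\mathcal G$ of nonempty subsets of $B$ containing all singletons, and a function $g:\mathcal G\to[0,1]$,
\item nonempty families $\mathcal F_1,\ldots,\mathcal F_r$ of nonempty subsets of $B$, where $r\ge1$.
\end{itemize}
A \emph{witness} is a vector $y\in\R^B$ such that
$$y(S)\ge g(S)\ \text{ for all }S\in\mathcal G,\quad\text{and}\quad\sum_{j=1}^r\ \min_{S\in\mathcal F_j}y(S)<1.$$
Let $N$ consist of $B$, new players $p_1,\ldots,p_r$, and a new player $z_P$ for each $P\in\mathcal P$. Define a game $v$ by $v(N)\coloneqq-1$ and
\begin{enumerate}[label=(\alph*),topsep=2pt]
\item $v(S)\coloneqq g(S)$ for $S\in\mathcal G$,
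\item $v(p_j)\coloneqq-1$, and $v(S\cup\{p_j\})\coloneqq0$ for $S\in\mathcal F_j$,
\item $v(z_P)\coloneqq-|P|$ and $v(P\cup\{z_P\})\coloneqq0$ for $P\in\mathcal P$.
\end{enumerate}
These are the listed coalitions, and any other coalition gets the sum of the worths of its members. Finally, put $w(N)\coloneqq[-1,0]$, and $w(S)\coloneqq[v(S),v(S)]$ for proper $S$.

\begin{lemma}\label{lem:gadget}
The game $(N,w)$ is strongly balanced. It is core-coincident if and only if there is no witness.
\end{lemma}
\begin{proof}
The vector equal to $1$ on $B$, to $-1$ at each $p_j$ and to $-|P|$ at each $z_P$ satisfies the inequalities of (a)--(c). Its sum is $-r\le-1$. Raising one coordinate gives a core element of any prescribed selection. By Corollary~\ref{cor:only}, it remains to show that a witness exists exactly when the core of $v$ is not large.

Let $y$ be a witness. Since $y\ge0$ and $g\le1$, replacing each $y_i$ by $\min\{y_i,1\}$ gives a witness again, so assume that $y\le1$. Extend $y$ to $x\in\R^N$ by
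$$x_{p_j}\coloneqq-\min_{S\in\mathcal F_j}y(S),\qquad x_{z_P}\coloneqq-y(P).$$
Then $x(N)=\sum_jx_{p_j}>-1$ and $x\in U(v)$. Every player lies in a tight coalition from (b) or (c). By Note~\ref{note:tight}, the core is not large.

Conversely, suppose that some point of $U(v)$ has no core element below it. Among the points of $U(v)$ below it, choose $x$ with the least sum. Then $x(N)>-1$. No coordinate of $x$ can be lowered, so every player lies in a tight coalition from (a)--(c). Also $x\ge0$ on $B$.

We claim that each $P\cup\{z_P\}$ is tight. If it is not, then $x_{z_P}=-|P|$, and each $i\in P$ lies in a tight coalition from (a) or (b). Either gives $x_i\le1$. Thus $x(P)+x_{z_P}\le0$, a contradiction.

It follows that $\sum_jx_{p_j}=x(N)>-1$. A tight coalition containing $p_j$ shows that $x_{p_j}\le0$. Hence $x_{p_j}>-1$ for all $j$, and so $x_{p_j}=-x(S_j)$ for some $S_j\in\mathcal F_j$. Then $\sum_jx(S_j)<1$, and the restriction of $x$ to $B$ is a witness. \qed
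\end{proof}

Bietenhader and Okamoto \cite{bietenhader} showed that largeness is coNP-complete for minimum coloring games on perfect graphs. In the next theorem, all relevant inequalities are listed in the input.

\begin{theorem}\label{thm:conp}
Core coincidence is coNP-complete for games in list representation. This remains true for strongly balanced games in which only $N$ is uncertain, all listed proper coalitions have at most two members, and all listed endpoints lie in $\{-1,0,1\}$.
\end{theorem}
\begin{proof}
All conditions of Theorem~\ref{thm:main} except largeness can be tested in polynomial time, as in the proof of Theorem~\ref{thm:alg}. By Lemma~\ref{lem:large}, a failure of largeness is certified by $n$ listed coalitions that define a vertex of $U(\lb w)$ outside the core. So the problem is in coNP.

Take a formula in conjunctive normal form with $r\ge1$ nonempty clauses. Let $B$ consist of both literals of each variable, and let $\mathcal P$ be its partition into singletons. Let $\mathcal G$ consist of the singletons, with $g=0$, and the pairs of opposite literals, with $g=1$. Let $\mathcal F_j$ consist of the singletons of the literals in the $j$th clause.

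A satisfying assignment gives a witness, equal to $0$ on true literals and to $1$ on false ones. Conversely, given a witness $y$, choose in each clause a literal on which $y$ is least. No two chosen literals are opposite, since they would contribute at least $1$ to the sum. So all chosen literals can be made true. By Lemma~\ref{lem:gadget}, $w$ is core-coincident if and only if the formula is unsatisfiable. \qed
\end{proof}

Several classes of interval games, such as $\mathrm{SeCIG}^N$ \cite[Theorem 4]{BH}, are described by a single linear system in the endpoints. One might hope to describe coincidence by a few alternative systems. Regard interval games as points of $\R^{2(2^n-1)}$, and let $\kappa(n)$ be the least number of convex sets whose union is the set of core-coincident games. Any such description needs at least $\kappa(n)$ systems, even if auxiliary real variables and strict inequalities are allowed.

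\begin{theorem}\label{thm:cases}
For $n\ge4$,
$$\binom{n-3}{\lceil(n-3)/2\rceil}\le\log_2\kappa(n)\le O(n^22^n).$$
In particular, $\log_2\log_2\kappa(n)=n+O(\log n)$.
\end{theorem}
\begin{proof}
Let $M$ have $n-3$ elements, and let $\mathcal M$ be the family of its subsets of size $\lceil(n-3)/2\rceil$. Use the construction with $B=M\cup\{a\}$ for a new element $a$, with $\mathcal P=\{B\}$, $r=1$ and $\mathcal F_1=\{S\cup\{a\}\mid S\in\mathcal M\}$. Let $\mathcal G$ contain all nonempty subsets of $B$. For $\alpha\in[0,1]^{\mathcal M}$, put
$$g(S)\coloneqq\alpha_S,\qquad g(S\cup\{a\})\coloneqq1-\alpha_S\qquad\text{for }S\in\mathcal M,$$
and $g\coloneqq0$ elsewhere. The resulting game $w_\alpha$ has $n$ players and depends affinely on $\alpha$.

If $\alpha\in\{0,1\}^{\mathcal M}$, the inequalities given by $g$ force $y(S\cup\{a\})\ge1$ for all $S\in\mathcal M$. There is no witness, so $w_\alpha$ is core-coincident.

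The midpoint $\beta$ of two distinct such vectors has $\beta_S=1/2$ for some $S\in\mathcal M$. Let $y$ equal $1/(2|S|)$ on $S$, $1$ on $M\setminus S$, and $0$ at $a$. Every other member of $\mathcal M$ meets $M\setminus S$, so $y$ is a witness for $\beta$. Thus a convex set of core-coincident games contains at most one $w_\alpha$ with $\alpha\in\{0,1\}^{\mathcal M}$. This proves the lower bound.

For the upper bound, let $\mathcal B$ range over the at most $2^{n^2}$ sets of $n$ coalitions with linearly independent incidence vectors. For $v\in\{\lb w,u\}$, let $x^{\mathcal B,v}$ solve $x(S)=v(S)$ for $S\in\mathcal B$. Consider the linear forms in $w$
$$x^{\mathcal B,v}(T)-\lb w(T),\qquad x^{\mathcal B,v}(T)-\ub w(T),\qquad|w|(T)\qquad(T\subseteq N).$$
Their signs determine whether $w$ is an interval game and whether $N$ is uncertain. They determine which $\mathcal B$ give vertices of $U(\lb w)$, and whether these lie in $C(\lb w)$. They also determine which $\mathcal B$ give vertices of $C(u)$, and whether these lie in $C(\ub w)$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:large}, the signs therefore determine coincidence.

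The points with a given sign vector form a convex set. By the usual count of faces of a hyperplane arrangement, $h$ linear forms on $\R^d$ have at most $\sum_{i\le d}2^i\binom hi\le(2h+1)^d$ sign vectors. Here $h=2^{O(n^2)}$ and $d<2^{n+1}$, which gives the bound. \qed
\end{proof}

\section{Conclusion and future research}

We compared the two cores of an interval game in three respects.
\begin{itemize}
\item Theorem~\ref{thm:main} determines all core-coincident games, and so answers the question of \cite{gokphd,setvalued}.
\item Theorem~\ref{thm:gap} shows that in $\mathrm{CIG}^N\cup\mathrm{SeCIG}^N$, the distance between the cores depends only on two interval lengths.
\item Theorems~\ref{thm:conp} and~\ref{thm:cases} limit how much the characterization can be simplified. There is no polynomial test for list representations unless $\mathrm P=\mathrm{NP}$, and no description by a small number of linear systems.
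\end{itemize}

We do not know whether coincidence can be decided in polynomial time from the full table of a game. By Theorem~\ref{thm:main}, this comes down to the same question for largeness of the core. It would also be interesting to determine $\gap(w)$ when only the border games are assumed to be convex and some proper coalition has a longer interval than $N$.

\end{document}
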